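\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the One-Step Guarantee\\
for the Truncated Adaptive Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the truncated adaptive Newton method of Eisen, Mokhtari, and
Ribeiro for empirical risk minimization. The method repeatedly enlarges the
training set and takes one Newton step with a low rank Hessian. Its main
theorem gives two conditions under which this step attains the statistical
accuracy of the enlarged set. We give a shorter proof that needs only the
second condition, with its constants as printed. A single integration by
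parts bounds the distance from the Newton iterate to the minimizer by the
initial suboptimality. This replaces both the verification that the starting
point lies in the quadratic convergence region and the recursion for the
Newton decrement. Lipschitz continuity and concentration of the gradients are
no longer required. As in the original proof, the regularized risk is taken
to be self-concordant. An example shows that self-concordance of the
individual losses would not suffice.
\end{abstract}

\section{Introduction}

Empirical risk minimization (ERM) replaces an expected loss by an average
over $N$ samples. The two differ by an amount called the statistical
accuracy, and little is gained by optimizing the average beyond that level.
Adaptive sample size methods exploit this by solving a small ERM problem to
its statistical accuracy and using the result to start a larger one. The
larger problem can be treated with one Newton step \citep{ada}, with first
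order iterations \citep{first}, with several inexact damped Newton steps
\citep{dance}, or with several quasi-Newton steps \citep{adaqn}. The
$k$-Truncated Adaptive Newton ($k$-TAN) method of \citet{ktan} takes one
Newton step and keeps only the $k$ leading eigenvalues of the Hessian.

Theorem~1 of \citet{ktan} states that this one step is enough. The only proof
we know is the original, which combines three imported results. Two are
statistical estimates from \citet{ada}, one for the suboptimality of the
starting point and one for its Newton decrement. The third is a recursion of
\citet{sketch} for the decrement after an inexact Newton step. The proof then
converts from suboptimality to decrement and back.

In this paper, we show that the first statistical estimate is all that is
needed. We join the minimizer to the starting point by the curve along which
the gradient keeps its direction. The error of the Newton step is a weighted
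integral of the acceleration of this curve, and the suboptimality is the same
weighted integral of its squared speed. Self-concordance bounds the
acceleration by twice the squared speed, and the theorem follows. The curve
is the classical central path, and the bound on its acceleration is a form of
the self-concordance of the Fenchel conjugate \citep{nn}. The closest use of
it that we know is by \citet{dn}, who follow it with many Newton steps and
charge the progress to the decrease in function value. Here it serves only to
analyze one step. Apart from four textbook inequalities, everything we use is
proved below.

\section{Problem Formulation}

Let $z_1,\dots,z_N$ be independent copies of a random variable $Z$, and let
$f(x,z)$ be a loss defined for $x\in\R^p$. Write $L(x):=\mathbb{E}f(x,Z)$,
let $x^*$ minimize $L$, and set $L_j(x):=\frac1j\sum_{i=1}^j f(x,z_i)$. The
statistical accuracies are numbers $V_j>0$ such that, for each $j\le N$,
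\begin{equation}\label{eq:acc}
\sup_x |L_j(x)-L(x)|\le V_j
\end{equation}
with high probability, say at least $1-\delta$. For a constant $c>0$, the
regularized risk, its minimizer, and the suboptimality are
\[
R_j(x):=L_j(x)+\frac{cV_j}{2}\|x\|^2,\qquad
x_j^*:=\operatorname*{argmin}_x R_j(x),\qquad
S_j(x):=R_j(x)-R_j(x_j^*).
\]
Given $x_m$ with $S_m(x_m)\le V_m$ and a larger sample size
$n=\alpha m\le N$, the task is to find $x_n$ with $S_n(x_n)\le V_n$.

\section{$k$-Truncated Adaptive Newton ($k$-TAN) Method}

Let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of $\nabla^2L_n(x_m)$, with
orthonormal eigenvectors $v_1,\dots,v_p$, and put $\mu_{p+1}:=0$. The $k$-TAN
update is
\begin{equation}\label{eq:update}
x_n:=x_m-\hat H^{-1}\nabla R_n(x_m),\qquad
\hat H:=\sum_{i=1}^k\mu_iv_iv_i^T+cV_nI .
\end{equation}
We analyze it under the following assumptions.

\begin{assumption}\label{as:convex}
Every loss $f(\cdot,z)$ is convex.
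\end{assumption}

\begin{assumption}\label{as:sc}
The risk $R_n$ is self-concordant, that is, it is of class $C^3$ and
$|D^3R_n(x)[u,u,u]|\le 2\,(u^T\nabla^2R_n(x)u)^{3/2}$ for all $x$ and $u$.
\end{assumption}

\begin{assumption}\label{as:rate}
The sequence $V_j$ is nonincreasing and the sequence $jV_j$ is nondecreasing.
\end{assumption}

The last two assumptions make explicit what the original proof uses.
\citet{ktan} state Assumption~\ref{as:sc} as a consequence of the
self-concordance of the losses, and rely on it throughout. Averaging does not
preserve the constant $2$, however, so we assume the property directly; see
\citet{disco} for the effect of scaling. Their proof also takes $V_j$
proportional to $1/j$. Assumption~\ref{as:rate} is weaker, and covers
$V_j=C/j^\gamma$ for all $0\le\gamma\le1$. Neither point is a formality.
Section~\ref{sec:examples} shows that the original statement is false if only
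the losses are self-concordant, or if the sequence $V_j$ is arbitrary.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:convex}--\ref{as:rate} hold. Let $n=\alpha m>m$,
let $S_m(x_m)\le V_m$, and choose $k$ so that $\mu_{k+1}\le\rho cV_n$, where
$\rho\in(0,1]$. Put $K:=3+(2+c\|x^*\|^2/2)(1-1/\alpha)$. If
\begin{equation}\label{eq:cond}
\frac{16}{(3-\rho)^4}\Big[36K^2(1+\rho)^2V_m^2
+30K^{3/2}\rho(1+\rho)V_m^{3/2}+6K\rho^2V_m\Big]\le V_n ,
\end{equation}
then the update \eqref{eq:update} satisfies $R_n(x_n)-R_n(x_n^*)\le V_n$ with
probability at least $1-3\delta$.
\end{theorem}

Theorem~\ref{thm:main} has the same conclusion as Theorem~1 of \citet{ktan},
and \eqref{eq:cond} is their condition (10). They assume in addition that the
gradients of the losses are $M$-Lipschitz, that
$\sup_x\|\nabla L_j(x)-\nabla L(x)\|\le V_j^{1/2}$ with high probability, and
that
\begin{equation}\label{eq:old}
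\left(\frac{2(M+cV_m)V_m}{cV_n}\right)^{1/2}+\frac{2(n-m)}{nc^{1/2}}
+\frac{\big((2+\sqrt2)c^{1/2}+c\|x^*\|\big)(V_m-V_n)}{(cV_n)^{1/2}}
\le\frac14 .
\end{equation}
Our proof uses none of these three hypotheses.

\section{Convergence Analysis}

The analysis has two parts. We bound the suboptimality of $x_m$ for the new
risk, and then bound the distance from $x_n$ to $x_n^*$ in terms of that
suboptimality. Assumptions~\ref{as:convex}--\ref{as:rate} are in force
throughout, and the proofs are in the Appendix.

\subsection{Preliminaries}

The risk $R_n$ is strongly convex, so $\|u\|_x:=(u^T\nabla^2R_n(x)u)^{1/2}$ is
a norm for every $x$. We write $\|u\|_\star$ for this norm at $x=x_n^*$.
Define the increasing functions $\omega(t):=t-\ln(1+t)$ on $[0,\infty)$ and
$\omega_*(t):=-t-\ln(1-t)$ on $[0,1)$. We use the following basic properties
of self-concordant functions
\citep[Lemma~4.1.2, Theorems~4.1.6--4.1.8 and~4.1.12]{nesterov}. For all
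$x,u,w\in\R^p$,
\begin{align}
|D^3R_n(x)[u,u,w]|&\le2\|u\|_x^2\|w\|_x, \label{eq:third}\\
\omega\big(\max\{\|x-x_n^*\|_\star,\,
\|\nabla^2R_n(x)^{-1}\nabla R_n(x)\|_x\}\big)&\le S_n(x). \label{eq:lower}
\end{align}
If moreover $\|x-x_n^*\|_\star\le r<1$, then
\begin{align}
\|u\|_\star&\le\|u\|_x/(1-r), \label{eq:norms}\\
S_n(x)&\le\omega_*(r). \label{eq:upper}
\end{align}

The only statistical ingredient is the next proposition. The estimate and its
argument are due to \citet{ada}, and it appears as Proposition~2 of
\citet{ktan} in the case $V_m=\alpha V_n$.

\begin{proposition}\label{prop:start}
With probability at least $1-3\delta$, every $x_m$ with $S_m(x_m)\le V_m$
satisfies $S_n(x_m)\le KV_m$.
\end{proposition}

\subsection{Analysis of $k$-TAN}

The following deterministic lemma is the main step.

\begin{lemma}\label{lem:step}
Suppose $\mu_{k+1}\le\rho cV_n$ and $S_n(x_m)\le\omega(r)$ for some
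$0\le r<1$. Then the update \eqref{eq:update} satisfies
\begin{equation}\label{eq:step}
\|x_n-x_n^*\|_\star\le\frac{2S_n(x_m)+\rho r}{1-r}.
\end{equation}
\end{lemma}

The term $2S_n(x_m)$ in \eqref{eq:step} comes from the exact Newton step, and
the term $\rho r$ comes from the truncation. The lemma asks only that
$S_n(x_m)$ be small. Condition~\eqref{eq:cond} already ensures this, because
its left side contains a multiple of $(KV_m)^2$ and its right side is at most
$KV_m/3$. This is why \eqref{eq:old} can be dropped. Theorem~\ref{thm:main}
follows by inserting Proposition~\ref{prop:start} into \eqref{eq:step} and
applying \eqref{eq:upper}.

\section{Discussion}

We derived the guarantee for $k$-TAN from one comparison of function values
and one integration by parts. The remaining ingredients of the original proof
are affected as follows.
\begin{itemize}
\item The proof that the Newton decrement at $x_m$ is below $1/4$
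\citep[Proposition~3]{ktan} is removed. With it go all statistical estimates
for gradients, the constant $M$, and condition~\eqref{eq:old}.
\item The inexact Newton recursion of \citet{sketch} is removed. We never
estimate the gradient or the Hessian at $x_n$, and truncation enters through
one triangle inequality.
\item The printed constant is justified. In the proof of Lemma~5 of
\citet{ktan}, the factor $(1-(1+\epsilon_n)/4)^{-2}=16/(3-\epsilon_n)^2$ is
written as $4/(3-\epsilon_n)^2$. Once corrected, that argument requires $256$
in place of $16$ in \eqref{eq:cond}. Lemma~\ref{lem:step} gives the theorem
with $16$.
\end{itemize}
If $R_n$ is self-concordant only after multiplication by some $\beta>0$, the
theorem applies to the losses $\beta f$ with accuracies $\beta V_j$. The
update and the conclusion are unchanged, and $V_m,V_n$ are multiplied by
$\beta$ in \eqref{eq:cond}.

\section{Appendix}

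\subsection{Proof of Proposition~\ref{prop:start}}

Let $\theta:=1-1/\alpha=(n-m)/n$, and let $\tilde L$ be the average loss over
$z_{m+1},\dots,z_n$, which has the same law as $L_{n-m}$. With probability at
least $1-3\delta$, the functions $L_m$, $L_n$, $\tilde L$ are uniformly within
$V_m$, $V_n$, $V_{n-m}$ of $L$. Assumption~\ref{as:rate} gives
$\theta V_{n-m}\le V_n$ and $0\le V_m-V_n\le\theta V_m$. Hence
\[
|L_n-L_m|=\theta|\tilde L-L_m|\le V_n+\theta V_m .
\]
From $R_n(x_n^*)\le R_n(x^*)$ and $L(x^*)\le L(x_n^*)$ we also get
$\frac c2\|x_n^*\|^2\le2+\frac c2\|x^*\|^2$. Now
$R_n=R_m+(L_n-L_m)-\frac c2(V_m-V_n)\|\cdot\|^2$ and
$R_m(x_m)-R_m(x_n^*)\le V_m$, so
\begin{align*}
S_n(x_m)&\le V_m+2(V_n+\theta V_m)
+(V_m-V_n)\Big(2+\frac c2\|x^*\|^2\Big)\\
&=(3+2\theta)V_m+\frac c2\|x^*\|^2(V_m-V_n)\le KV_m . \tag*{$\square$}
\end{align*}

\subsection{Proof of Lemma~\ref{lem:step}}

Write $g:=\nabla R_n(x_m)$ and $H:=\nabla^2R_n(x_m)$, and let
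$x^+:=x_m-H^{-1}g$ be the exact Newton iterate. For $t\in[0,1]$ define $y(t)$
by
\[
\nabla R_n(y(t))=tg .
\]
By strong convexity and the implicit function theorem, this is a $C^2$ curve
from $y(0)=x_n^*$ to $y(1)=x_m$. Differentiating once and then again gives
\[
\nabla^2R_n(y)\,y'=g,\qquad \nabla^2R_n(y)\,y''=-D^3R_n(y)[y',y',\cdot\,].
\]
Take the inner product of the first identity with $ty'$ and of the second
with $y''$. Using \eqref{eq:third} for the latter, we obtain
\begin{equation}\label{eq:path}
\frac{d}{dt}R_n(y)=t\|y'\|_y^2,\qquad \|y''\|_y\le2\|y'\|_y^2 .
\end{equation}
In particular $S_n(y(t))\le S_n(x_m)\le\omega(r)$. By \eqref{eq:lower}, the
whole curve satisfies $\|y-x_n^*\|_\star\le r$, so \eqref{eq:norms} applies at
each of its points. Since $y'(1)=H^{-1}g$, integration by parts gives
\[
\int_0^1ty''\,dt=y'(1)-y(1)+y(0)=x_n^*-x^+ .
\]
Therefore, by \eqref{eq:norms} and \eqref{eq:path},
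\begin{equation}\label{eq:exact}
\|x^+-x_n^*\|_\star\le\frac{2}{1-r}\int_0^1t\|y'\|_y^2\,dt
=\frac{2S_n(x_m)}{1-r}.
\end{equation}

For the truncation we compute eigenvalues as in \citet{ktan}. We have
$x^+-x_n=(\hat H^{-1}H-I)H^{-1}g$. Both $H$ and $\hat H^{-1}H-I$ are diagonal
in the basis $v_1,\dots,v_p$. The entries of the latter are $0$ for $i\le k$
and $\mu_i/(cV_n)\in[0,\rho]$ for $i>k$. Hence
$\|x^+-x_n\|_{x_m}\le\rho\|H^{-1}g\|_{x_m}\le\rho r$ by \eqref{eq:lower}, and
$\|x^+-x_n\|_\star\le\rho r/(1-r)$ by \eqref{eq:norms}. Adding this to
\eqref{eq:exact} proves \eqref{eq:step}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to compare constants. Put
\[
s:=\sqrt{2KV_m},\qquad b:=\rho s+\sqrt3\,\big(1+\tfrac53\rho\big)s^2 .
\]
Since $15/\sqrt2\ge6\sqrt3$, the bracket in \eqref{eq:cond} is at least
$3\big(\rho s+\sqrt3(1+\rho)s^2\big)^2$. Since also
$(1+\rho)(1-\rho/3)^{-2}\ge1+\frac53\rho$ and $K\ge3$, condition
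\eqref{eq:cond} gives
\begin{equation}\label{eq:budget}
\tfrac{16}{27}\,b^2\le V_n\le V_m\le\tfrac16 s^2 .
\end{equation}
Thus $3s^4\le b^2\le\frac9{32}s^2$. It follows that
$s^2\le\frac3{32}<\frac19$ and $b^2\le\frac{27}{1024}<\frac1{36}$.

Take $r:=s+s^2/2$, so that $r\le\frac76s\le\frac7{18}$. From $1+r\le e^s$ we
get $\omega(r)\ge s^2/2$. On the event of Proposition~\ref{prop:start} we have
$S_n(x_m)\le s^2/2$, so Lemma~\ref{lem:step} yields
\[
\|x_n-x_n^*\|_\star\le\frac{s^2+\rho r}{1-r}
=\rho r+\frac{s^2+\rho r^2}{1-r}
\le\rho s+\tfrac{18}{11}\big(1+\tfrac53\rho\big)s^2\le b .
\]
Finally, by \eqref{eq:upper}, the bound $b<\frac16$, and \eqref{eq:budget},
\begin{equation*}
S_n(x_n)\le\omega_*(b)\le\frac{b^2}2+\frac{b^3}{3(1-b)}
\le\tfrac{17}{30}\,b^2\le\tfrac{16}{27}\,b^2\le V_n . \tag*{$\square$}
\end{equation*}

\subsection{Necessity of Assumptions~\ref{as:sc} and~\ref{as:rate}}
\label{sec:examples}

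The two examples below play no part in the proof. Each satisfies every
hypothesis of Theorem~1 of \citet{ktan}, read word for word, and violates its
conclusion. In both we take $x_m=x_m^*$.

\paragraph{Self-concordance of the losses is not enough.}
Let $p=1$, let $\epsilon\in(0,1)$, and let $Z$ be Bernoulli with mean
$\epsilon$. Define the losses by $f(0,z)=0$, $f'(0,z)=-\epsilon(3+\pi/4)$, and
\[
f''(x,0)=\epsilon,\qquad
f''(x,1)=h(x):=\big(\cos^2\epsilon x+\epsilon^{-2}\sin^2\epsilon x\big)^{-1}.
\]
Both are convex with $M=1$. In one dimension, self-concordance means that
$(f'')^{-1/2}$ is $1$-Lipschitz. This is clear for $z=0$. It holds for $z=1$
because $h^{-1/2}$ is the Euclidean norm of
$(\cos\epsilon x,\epsilon^{-1}\sin\epsilon x)$, a curve of speed at most $1$.

The function $h$ is even and periodic with mean $\epsilon$, so
$\chi:=f(\cdot,1)-f(\cdot,0)$ is periodic. Let $B$ bound $|\chi|$, $|\chi'|$
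and $|\chi''|$. Choose
\[
N=n=2m,\qquad V_j=\epsilon^{3/2}n/j,\qquad c=\epsilon^{-1/2},\qquad
\rho=\epsilon .
\]
We have $L_j-L=(\bar z_j-\epsilon)\chi$, where $\bar z_j$ is the mean of
$z_1,\dots,z_j$. By Chebyshev's inequality, $L_j-L$ and its first two
derivatives are uniformly bounded by
$\epsilon^{3/2}\sqrt{n/j}\le\min\{V_j,V_j^{1/2}\}$, except with probability at
most $B^2/(\epsilon^2n)$. For each $\epsilon$, take $n$ so large that this is
below $\delta$. Then \eqref{eq:acc} and the gradient hypothesis hold.

Now let $\epsilon\to0$, on the event that these bounds hold for $j=m,n$.
Locally uniformly, together with first derivatives,
\[
L'/\epsilon\to\psi(x):=x+\arctan x-3-\pi/4,\qquad
R_m'/\epsilon\to\psi(x)+2x,\qquad R_n'/\epsilon\to\psi(x)+x .
\]
Hence $x^*$ stays bounded and $KV_m=O(\epsilon)$. The left side of
\eqref{eq:old} is $O(\epsilon^{1/4})$ and that of \eqref{eq:cond} is
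$O(\epsilon^2)=o(V_n)$, so both conditions hold for small $\epsilon$. Moreover
$x_m\to1$, the only eigenvalue is retained, and $x_n\to7/5$. But
$\psi(7/5)+7/5=\arctan(1/6)-1/5\ne0$. Thus $S_n(x_n)/\epsilon$ has a positive
limit, while $V_n/\epsilon\to0$.

\paragraph{The accuracies cannot be arbitrary.}
Let $c=1$, $\rho=1/10$, $n=m+1$ and $V_m=2V_n$. On $\R^2$ take the
deterministic quadratic loss
$(u,w)\mapsto\frac{V_n}{2}\big(\rho(u-a)^2+w^2\big)$, for which $M=V_n$ and any
positive accuracies are valid. Then $k=1$, and
\[
x_m=\Big(\frac{\rho a}{2+\rho},0\Big),\qquad
x_n^*=\Big(\frac{\rho a}{1+\rho},0\Big),\qquad
x_n-x_n^*=-\rho(x_m-x_n^*).
\]
So $S_n(x_n)/V_n$ is a fixed positive multiple of $a^2$, and exceeds $1$ for
large $a$. Fix such an $a$, and let $m\to\infty$ and $V_n\to0$. Then $K\to3$,
the left side of \eqref{eq:old} tends to $0$, and the left side of
\eqref{eq:cond} divided by $V_n$ tends to $576\rho^2/(3-\rho)^4<1$. Both
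conditions therefore eventually hold.

\begin{thebibliography}{10}

\bibitem[Dvurechensky and Nesterov(2024)]{dn}
P.~Dvurechensky and Yu.~Nesterov.
Improved global performance guarantees of second-order methods in convex
minimization. arXiv:2408.11022, 2024.

\bibitem[Eisen et~al.(2017)]{ktan}
M.~Eisen, A.~Mokhtari, and A.~Ribeiro.
Large scale empirical risk minimization via truncated adaptive Newton method.
arXiv:1705.07957, 2017. Conference version in \emph{AISTATS}, PMLR
84:1447--1455, 2018. Numbering and constants here refer to the arXiv version.

\bibitem[Jahani et~al.(2020)]{dance}
M.~Jahani, X.~He, C.~Ma, A.~Mokhtari, D.~Mudigere, A.~Ribeiro, and
M.~Tak\'a\v{c}.
Efficient distributed Hessian free algorithm for large-scale empirical risk
minimization via accumulating sample strategy. In \emph{AISTATS}, 2020.
arXiv:1810.11507.

\bibitem[Jin and Mokhtari(2021)]{adaqn}
Q.~Jin and A.~Mokhtari.
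Exploiting local convergence of quasi-Newton methods globally: adaptive sample
size approach. arXiv:2106.05445, 2021.

\bibitem[Mokhtari et~al.(2016)]{ada}
A.~Mokhtari, H.~Daneshmand, A.~Lucchi, T.~Hofmann, and A.~Ribeiro.
Adaptive Newton method for empirical risk minimization to statistical
accuracy. In \emph{Advances in Neural Information Processing Systems 29},
pages 4062--4070, 2016. See also arXiv:1605.07659.

\bibitem[Mokhtari and Ribeiro(2017)]{first}
A.~Mokhtari and A.~Ribeiro.
First-order adaptive sample size methods to reduce complexity of empirical
risk minimization. arXiv:1709.00599, 2017.

\bibitem[Nesterov(2004)]{nesterov}
Yu.~Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer, 2004.

\bibitem[Nesterov and Nemirovskii(1994)]{nn}
Yu.~Nesterov and A.~Nemirovskii.
\emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

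\bibitem[Pilanci and Wainwright(2017)]{sketch}
M.~Pilanci and M.~J. Wainwright.
Newton sketch: a near linear-time optimization algorithm with
linear-quadratic convergence. \emph{SIAM Journal on Optimization},
27(1):205--245, 2017.

\bibitem[Zhang and Xiao(2015)]{disco}
Y.~Zhang and L.~Xiao.
Communication-efficient distributed optimization of self-concordant empirical
loss. arXiv:1501.00263, 2015.

\end{thebibliography}

\end{document}
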